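# Sharp limits for the convergence of a stabilized SQP method to KKT points under the error bound condition in function spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Yamakawa's stabilized sequential quadratic programming (SQP) method in function spaces reaches Karush-Kuhn-Tucker (KKT) points under Robinson's constraint qualification. In two settings, we determine exactly when this qualification can be weakened to the error bound condition in the norm of the constraint space. The data are twice continuously differentiable on a Hilbert space, and we consider feasible strong limits of the iterates at which the multipliers are updated.

For equality constraints with values in a Banach space $Y$, penalized in a Hilbert space $U\supset Y$, the weakening is valid if and only if the two norms are equivalent on every Hilbertian subspace of $Y$. Thus it is valid for $Y=L^p$ and $U=L^2$ with $2\le p<\infty$, and invalid for $Y=C(\bar\Omega)$ whatever $U$ is.

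For pointwise inequalities in $C(\bar\Omega)$, $\Omega\subset\mathbb R^M$, that are $H^s$-regular, inactive on the boundary, and accompanied by Hilbert-valued equalities, it is valid if and only if $M\le3$ and $s\ge M$.

In every negative case we construct a problem with quadratic data and a global error bound on which the method, with exact subproblem solutions and suitable admissible parameters, converges from an open set of starting points to a feasible non-KKT point.

**KEYWORDS**

Banach space; constraint qualification; counterexample; error bound; global convergence; stabilized SQP method

**AMS CLASSIFICATION**

49K27; 49M37; 90C34; 90C48

## 1. Introduction

We study problems of the form

$$
\begin{aligned}&\underset{x\in X}{\text{Minimize}}&&f(x)\\&\text{subject to}&&g(x)=0,\quad h_j(x)\ge0\quad(j=1,\dots,m).\end{aligned}\tag{1}
$$

Here $X$ is a Banach space, $g$ takes values in a Banach space $Y$ embedded in a Hilbert space $U$, and $h_j$ takes values in a Banach space $Z_j$ embedded in $L^2(\Omega_j)$. The constraints therefore carry two norms. Constraint qualifications (CQs) and multipliers refer to $Y$ and $Z_j$, whereas algorithms penalize infeasibility in $U$ and $L^2(\Omega_j)$.

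Augmented Lagrangian methods with this structure were developed in [5, 12]. Yamakawa [15] proposed a stabilized SQP method for (1). Its feasible limits satisfy the KKT or the asymptotic KKT (AKKT) conditions, and they are KKT points under Robinson's CQ [15, Theorems 2 and 3]. Local convergence of stabilized SQP methods in infinite dimensions was subsequently treated in [14, 16]. Börgens, Kanzow, Mehlitz, and Wachsmuth [4] introduced weaker CQs in Banach spaces, which work by turning every AKKT point into a KKT point.

More is known in finite dimensions. For constraints with locally Lipschitz derivatives, Andreani, Haeser, Prado, and Secchin [2] proved that the error bound condition yields bounded multipliers, and hence KKT limits, for the safeguarded augmented Lagrangian method. They also showed that no weaker CQ guarantees bounded multipliers. Kanzow and Krüger [11] extended the convergence result to composite objectives. The error bound survives the addition of redundant constraints, so it is a natural hypothesis for a method designed for degenerate problems. In these works, however, all norms on the constraint space are equivalent.

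Our aim is to decide when the error bound can replace Robinson's CQ for the method of [15]. We consider feasible limits of the iterates at which the multipliers are updated. These include the limit of every run that converges to a feasible point. There are two results.

- (i) For equality constraints, the replacement is valid exactly when the norms of $Y$ and $U$ are equivalent on each closed subspace of $Y$ that is isomorphic to a Hilbert space (Theorem 1).
- (ii) Let $Y=U$, and let the inequalities in $C(\bar\Omega)$, $\Omega\subset\mathbb R^M$, be $H^s$-regular and inactive on $\partial\Omega$. The replacement is valid exactly when $M\le3$ and $s\ge M$ (Theorem 2). For $M\ge4$ it fails with two real unknowns and polynomial data.

The counterexamples are runs of the method itself, including its line search and all its updates. To our knowledge, neither characterization was known before.

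Several ingredients have precedents. The weakness of integral penalties on thin violation sets was pointed out in semi-infinite programming [6]. Estimates of the maximal violation by integral norms are used in Moreau-Yosida path-following [8]. Our counterexamples exploit the halving behavior of Newton's method in cone-like regions at a singular root; see [7].

Section 2 fixes the setting, and Section 3 recalls the method. Section 4 proves the two characterizations. Section 5 applies them to concrete spaces, and Section 6 concludes.

We write $[\cdot]_+$ for the positive part and $\hookrightarrow$ for a continuous embedding. The symbol $|\cdot|$ denotes the Euclidean norm or Lebesgue measure, and $|\cdot|_\infty$ is the maximum norm on $\mathbb R^2$. Products carry the $\ell^2$-sum of the norms. The relation $a\lesssim b$ means $a\le cb$ with a constant $c>0$ independent of the point or iteration considered. All domains are bounded, connected, and Lipschitz.

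## 2. Preliminaries

### 2.1. Problem setting

As in [15], there are real Hilbert spaces $W$ and $U$ and dense embeddings

$$
X\hookrightarrow W,\qquad Y\hookrightarrow U,\qquad Z:=\prod_jZ_j\hookrightarrow V:=\prod_jL^2(\Omega_j).
$$

The maps $f$, $g$, and $h=(h_1,\dots,h_m)$ are defined on $W$. We allow $m=0$. Let $K_Z$ and $K_V$ be the cones of nonnegative functions, and set

$$
G:=(g,h),\qquad K:=\{0\}\times K_Z,\qquad \mathcal U:=U\times V.
$$

The map $\Pi(y,z):=(y,[z]_+)$ is the projection of $\mathcal U$ onto $U\times K_V$. With $S\subset X$ the feasible set, we use three measures of infeasibility:

$$
d(x):=\operatorname{dist}_X(x,S),\qquad v(x):=\operatorname{dist}_{Y\times Z}(G(x),K),\qquad e(x):=\|\Pi(-G(x))\|_{\mathcal U}.
$$

The hypotheses of [15] are in force throughout. The last one concerns the algorithm of Section 3.

**Assumption 1.**

- (A1) *$f$, $g$, and $h$ are of class $C^2$ on $W$.*
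- (A2) *$[\cdot]_+$ maps $Z$ continuously into itself.*
- (A3) *The operators $H_k$ on $W$ are self-adjoint, and for some $\nu\ge1$ they satisfy $\|H_k\|\le\nu$ and $H_k+\sigma_k^{-1}g'(x_k)^*g'(x_k)\succeq\nu^{-1}I$.*

### 2.2. Optimality conditions and the error bound

For $\lambda=(y,z)\in Y^*\times Z^*$, let $L(x,\lambda):=f(x)-\langle\lambda,G(x)\rangle$.

**Definition 1.** *A point $x_*\in S$ is a KKT point if some $\lambda=(y,z)\in Y^*\times Z^*$, with $z$ nonnegative on $K_Z$, satisfies $L_x(x_*,\lambda)=0$ and $\langle z,h(x_*)\rangle=0$.*

**Definition 2.** *The error bound (EB) holds at $x_*\in S$ if there is $c_*>0$ such that $d(x)\le c_*v(x)$ on a neighborhood of $x_*$ in $X$.*

Robinson's CQ implies the EB [3, Theorem 2.87]. The next lemma is a sequential form of the classical exact penalty argument [9]. In particular, it shows that local minimizers satisfying the EB are KKT points.

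**Lemma 1.** *Suppose that the EB holds at $x_*\in S$ and that $x_*$ is not a KKT point. Let $q_k\in S$, $q_k\to x_*$, and $0<t_k\to0$. Then there are $\eta>0$ and $q_k'\in S$ such that, for large $k$,*

$$
\|q_k'-q_k\|_X\lesssim t_k,\qquad f'(x_*)(q_k'-q_k)\le-\eta t_k.
$$

*Proof.* Define

$$
\vartheta(\xi):=\operatorname{dist}_{Y\times Z}(G(x_*)+G'(x_*)\xi,K),\qquad
\varphi(\xi):=f'(x_*)\xi+c_*\|f'(x_*)\|_{X^*}\vartheta(\xi).
$$

The function $\varphi$ is convex and continuous on $X$, and $\varphi(0)=0$. If $0$ minimized it, the convex chain rule would give $0\in f'(x_*)+G'(x_*)^*N_K(G(x_*))$, where $N_K$ is the normal cone. This inclusion is the KKT condition. Hence $\varphi(\xi)<0$ for some $\xi\in X$.

By (A1),

$$
G(q_k+t_k\xi)=(1-t_k)G(q_k)+t_k\big(G(x_*)+G'(x_*)\xi\big)+o(t_k).
$$

Since $K$ is convex, $v(q_k+t_k\xi)\le t_k\vartheta(\xi)+o(t_k)$. The EB provides $q_k'\in S$ with $\|q_k'-q_k-t_k\xi\|_X\le c_*t_k\vartheta(\xi)+o(t_k)$. Consequently, $f'(x_*)(q_k'-q_k)\le t_k\varphi(\xi)+o(t_k)$. □

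## 3. The stabilized SQP method

### 3.1. Formal statement

Fix a nonempty bounded closed convex set $C\subset U$, and let $D:=\{z\in V;\ 0\le z\le z_{\max}\}$. Given $x_k$, $\sigma_k>0$, and $\bar\lambda_k=(\bar y_k,\bar z_k)\in C\times D$, define

$$
\begin{aligned}
F_k(x)&:=f(x)+\tfrac1{2\sigma_k}\|\Pi(\sigma_k\bar\lambda_k-G(x))\|_{\mathcal U}^2,\\
Q_k(\xi)&:=f'(x_k)\xi+\tfrac12(H_k\xi,\xi)_W+\tfrac1{2\sigma_k}\|\Pi(\sigma_k\bar\lambda_k-G(x_k)-G'(x_k)\xi)\|_{\mathcal U}^2.
\end{aligned}
$$

Minimizing $Q_k$ is the stabilized subproblem [15, (11)] with its dual variables eliminated. By (A3), $Q_k$ is strongly convex. Put

$$
r_1:=\|g(x)\|_Y+\|[-h(x)]_+\|_Z,\qquad r_2:=\|L_x(x,\lambda)\|_{X^*}+|\langle z,h(x)\rangle|,
$$

and let $\Phi:=r_1+\kappa r_2$ and $\Psi:=\kappa r_1+r_2$. Let $r(x,\lambda)$ be the largest of the four summands in $r_1$ and $r_2$. In [15], $r$ is written out only for discretized problems. We use no property of it other than $r\ge\|g(x)\|_Y$ and that it vanishes only at KKT pairs.

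**Algorithm 1** ([15, Algorithms 1 and 2]). Choose $\beta,\varepsilon,\rho,\kappa\in(0,1)$, positive $\sigma_0,\phi_0,\psi_0,\gamma_0$, a point $x_0\in X$, and $\lambda_0=\bar\lambda_0\in C\times D$. Repeat the following steps. Quantities that are not reassigned keep their values.

1. Compute an approximate minimizer $p_k\in X$ of $Q_k$ and a trial multiplier $\tilde\lambda\in U\times K_V$ according to [15, (14), (15)].
2. Let $\Delta_k:=\max\{F_k'(x_k)p_k,-\rho\|p_k\|_W^2\}$. Set $x_{k+1}:=x_k+\beta^\ell p_k$, where $\ell\ge0$ is the least integer with $F_k(x_k+\beta^\ell p_k)\le F_k(x_k)+\varepsilon\beta^\ell\Delta_k$.
3. Perform the first applicable update, if there is one.
   - (a) If $\tilde\lambda\in C\times D$ and $\Phi(x_{k+1},\tilde\lambda)\le\phi_k/2$, set $\lambda_{k+1}=\bar\lambda_{k+1}:=\tilde\lambda$ and $\phi_{k+1}:=\phi_k/2$.
   - (b) Proceed as in (a), with $\Psi,\psi$ in place of $\Phi,\phi$.
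   - (c) If
   $$\|F_k'(x_{k+1})\|_W\le\gamma_k,\tag{2}$$
   let $\lambda_{k+1}$ and $\bar\lambda_{k+1}$ be the projections of $\bar\lambda_k-G(x_{k+1})/\sigma_k$ onto $U\times K_V$ and $C\times D$, respectively. Set $\gamma_{k+1}:=\gamma_k/2$.
4. If (2) holds, set $\sigma_{k+1}:=\min\{\sigma_k/2,\ r(x_k,\lambda_k)^{3/2}\}$.

A *run* is an infinite sequence generated in this way. When $X=W$, we call a run *exact* if $p_k$ minimizes $Q_k$ and $\tilde\lambda=\Pi(\bar\lambda_k-(G(x_k)+G'(x_k)p_k)/\sigma_k)$. This choice is admissible in Step 1 by [15, (A.1), (A.6)].

### 3.2. Basic properties

Let $\mathcal I$ be the set of iterations that perform Step 3(a) or 3(b). Let $\mathcal J$ be the set of those that perform Step 3(c). If $\mathcal J$ is infinite, then $\gamma_k\to0$ and $\sigma_k\to0$.

**Definition 3.** *A point $x_*$ is an update limit of a run if $x_k\to x_*$ in $X$ along an infinite set $\mathcal N\subset\{k;\ k-1\in\mathcal I\cup\mathcal J\}$. The EB is adequate for a class of problems if, for every problem in the class and every run, each feasible update limit that satisfies the EB is a KKT point.*

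By [15, Lemma 5], $\mathcal I\cup\mathcal J$ is infinite whenever $\{x_k\}$ converges in $X$. The limit of a convergent run is therefore an update limit.

**Lemma 2.** *Let $x_*\in S$ be an update limit along $\mathcal N$, and let $R$ bound the norm on $C\times D$. The following statements hold along $\mathcal N$.*

- (i) *$\|L_x(x_k,\lambda_k)\|_{X^*}\to0$.*
- (ii) *If $\{\lambda_k\}$ has a bounded subsequence in $\mathcal U$, then $x_*$ is a KKT point with a multiplier in $\mathcal U$.*
- (iii) *There is $c>0$ with the following property. If $k$ is large and $\|\lambda_k\|_{\mathcal U}>3R$, then $e(x_k)>0$, and all $q\in S$ in a fixed neighborhood of $x_*$ satisfy*

$$
(\lambda_k,G'(x_k)(q-x_k))_{\mathcal U}\ge\|\lambda_k\|_{\mathcal U}\left(\tfrac12e(x_k)-c\|q-x_k\|_X^2\right).\tag{3}
$$

*Proof.* Each update in Step 3 halves its own tolerance. Moreover, $L_x(x_k,\lambda_k)=F_{k-1}'(x_k)$ for $k-1\in\mathcal J$. This proves (i).

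For $k-1\in\mathcal J$, the identity $(\Pi a,a)_{\mathcal U}=\|\Pi a\|_{\mathcal U}^2$ and the nonexpansiveness of $\Pi$ give

$$
-(\lambda_k,G(x_k))_{\mathcal U}=\sigma_{k-1}(\lambda_k,\lambda_k-\bar\lambda_{k-1})_{\mathcal U},\qquad
\big|e(x_k)-\sigma_{k-1}\|\lambda_k\|_{\mathcal U}\big|\le\sigma_{k-1}R.\tag{4}
$$

Along a bounded subsequence we have $(\lambda_k,G(x_k))_{\mathcal U}\to0$. This follows from (4) for $k-1\in\mathcal J$, and from the tests in Step 3 for $k-1\in\mathcal I$. Passing to a weak limit in $U\times K_V$ and using (i) proves (ii).

If $\|\lambda_k\|_{\mathcal U}>3R$, then $k-1\in\mathcal J$. From (4) we get $e(x_k)>0$ and

$$
-(\lambda_k,G(x_k))_{\mathcal U}\ge\sigma_{k-1}\|\lambda_k\|_{\mathcal U}(\|\lambda_k\|_{\mathcal U}-R)\ge\tfrac12\|\lambda_k\|_{\mathcal U}\,e(x_k).
$$

Since $(\lambda_k,G(q))_{\mathcal U}\ge0$ and $G'$ is Lipschitz near $x_*$, Taylor's formula yields (3). □

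The next lemma rests on a standard line search argument, which is given in Appendix A.

**Lemma 3.** *Let $X=W$, let $f$ be half the squared distance to a point, and let $G$ be a continuous polynomial of degree at most two. Then $\mathcal I\cup\mathcal J$ is infinite for every exact run.*

## 4. Global convergence under the error bound

### 4.1. Sufficient conditions

We first compare $d$ with the quantity $e$ that the algorithm penalizes. Part (ii) below is the counterpart of the multiplier bound in [2].

**Proposition 1.** *Let $x_*\in S$ be an update limit along $\mathcal N$.*

- (i) *Suppose that the EB holds at $x_*$ and that, for every $\eta>0$, we have $d^2\le\eta e$ on some neighborhood of $x_*$. Then $x_*$ is a KKT point.*
- (ii) *If $d\lesssim e$ near $x_*$, then $\{\lambda_k\}_{k\in\mathcal N}$ is bounded in $\mathcal U$, and $x_*$ is a KKT point.*

*Proof.* By Lemma 2(ii), it suffices to examine a subsequence with $\|\lambda_k\|_{\mathcal U}\to\infty$. Along it, $e_k:=e(x_k)$ and $d_k:=d(x_k)$ are eventually positive and tend to zero. Choose $q_k\in S$ with $\|q_k-x_k\|_X\le2d_k$. Lemma 2(i) gives

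$$
G'(x_k)^*\lambda_k\to f'(x_*)\quad\text{in }X^*.\tag{5}
$$

In case (ii), inequality (3) with $q=q_k$ yields $\|\lambda_k\|_{\mathcal U}(e_k/2-4cd_k^2)\lesssim d_k$. As $d_k\lesssim e_k$, this contradicts $\|\lambda_k\|_{\mathcal U}\to\infty$.

In case (i), set $t_k:=d_k^{1/2}e_k^{1/4}$, so that $d_k=o(t_k)$ and $t_k^2=o(e_k)$. Suppose that $x_*$ is not a KKT point, and take $\eta$ and $q_k'$ from Lemma 1. Then $\|q_k'-x_k\|_X\lesssim t_k$. For large $k$, (3) and (5) give

$$
0\le(\lambda_k,G'(x_k)(q_k'-x_k))_{\mathcal U}=f'(x_*)(q_k'-q_k)+o(t_k)\le-\eta t_k+o(t_k),
$$

which is impossible. □

The hypotheses of Proposition 1 will be derived from properties of the spaces. A subspace of $Y$ is called *Hilbertian* if it is closed and isomorphic to a Hilbert space. For equalities, the relevant property is the following.

**(H)** *On every Hilbertian subspace of $Y$, the norms of $Y$ and $U$ are equivalent.*

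**Lemma 4.** *Let $m=0$ and assume (H). If the EB holds at $x_*$, then $d\lesssim e$ near $x_*$.*

*Proof.* Put $A:=g'(x_*)\in\mathcal L(W,Y)$, and let $E$ be the closure of $A(X)$ in $Y$. We first show that $E$ is Hilbertian.

Take $\xi\in X$ with $\|A\xi\|_Y\le1$. For small $t>0$, the EB gives $q_t\in S$ such that $\xi_t:=(x_*+t\xi-q_t)/t$ satisfies $\|\xi_t\|_X\le c_*+1$. Since $g(q_t)=g(x_*)=0$ and $q_t-x_*=O(t)$,

$$
A\xi-A\xi_t=A(q_t-x_*)/t\to0.
$$

Hence the closure of the image under $A$ of a ball of $X$ contains the unit ball of $E$. The successive approximation step of the open mapping theorem then gives $A(X)=E$. As $X$ is dense in $W$, we also have $A(W)=E$. Thus $E$ is isomorphic to the Hilbert space $W/\ker A$.

For infeasible $x$ near $x_*$, choose $q\in S$ with $\|x-q\|_X\le2d(x)$. Continuity of $g'$ gives $g(x)=A(x-q)+o(d(x))$ in $Y$, and hence in $U$. By the EB and (H),

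$$
d(x)\lesssim\|A(x-q)\|_Y+o(d(x))\lesssim\|A(x-q)\|_U+o(d(x))\lesssim e(x)+o(d(x)).\qquad\square
$$

For inequalities we need a one-sided interpolation estimate at the critical Sobolev exponent.

**Lemma 5.** *Let $\Omega\subset\mathbb R^M$ with $M\le3$. Let $\varphi_*\in H^M(\Omega)$ be nonnegative in $\Omega$ and positive on $\partial\Omega$. For every $\eta>0$, all $\varphi$ in some neighborhood of $\varphi_*$ in $H^M(\Omega)$ satisfy*

$$
\|[-\varphi]_+\|_{C(\bar\Omega)}^2\le4\eta\,\|[-\varphi]_+\|_{L^2(\Omega)}.
$$

*Proof.* Extend all functions to $\mathbb R^M$ by a bounded linear extension operator. Set

$$
\mathsf D_\zeta\varphi(\tau):=\varphi(\tau+\zeta)+\varphi(\tau-\zeta)-2\varphi(\tau).
$$

Fourier inversion and the Cauchy-Schwarz inequality give

$$
\|\mathsf D_\zeta\varphi\|_{L^\infty}\lesssim\|\varphi\|_{H^M}\left(\int_{\mathbb R^M}\frac{\min\{|\zeta|^4|\xi|^4,1\}}{|\xi|^{2M}}\,d\xi\right)^{1/2}\lesssim|\zeta|^{M/2}\|\varphi\|_{H^M}.
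$$

The integral converges at the origin because $M<4$. Apply this bound to $\varphi-\varphi_0$, where $\varphi_0\in C_c^\infty(\mathbb R^M)$ is close to $\varphi_*$ in $H^M$. Since $\mathsf D_\zeta\varphi_0=O(|\zeta|^2)$ and $M/2<2$, we obtain $\varrho>0$ and a neighborhood of $\varphi_*$ on which

$$
|\mathsf D_\zeta\varphi|\le\eta|\zeta|^{M/2}\qquad(|\zeta|<\varrho).
$$

Because $H^M(\Omega)\hookrightarrow C(\bar\Omega)$, we can shrink $\varrho$ and then the neighborhood so that $\varphi>0$ within distance $\varrho$ of $\partial\Omega$, and $\ell:=\|[-\varphi]_+\|_{C(\bar\Omega)}<2\eta\varrho^{M/2}$.

Assume $\ell>0$, and let $\tau$ minimize $\varphi$ on $\bar\Omega$. For $|\zeta|<\varrho$ we have $\tau\pm\zeta\in\Omega$ and $\varphi(\tau-\zeta)\ge\varphi(\tau)$. Therefore

$$
\varphi(\tau+\zeta)\le\varphi(\tau)+\mathsf D_\zeta\varphi(\tau)\le-\ell+\eta|\zeta|^{M/2}.
$$

So $\varphi\le-\ell/2$ on a ball of radius $(\ell/(2\eta))^{2/M}$, whose measure is at least $(\ell/(2\eta))^2$. It follows that $\|[-\varphi]_+\|_{L^2}\ge\ell^2/(4\eta)$. □

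### 4.2. Counterexamples

Both constructions use the map

$$
\Gamma(t,w):=(tw,\ w^2/2).
$$

Its zero set is the line $w=0$, yet a Newton step for $\Gamma=0$ halves both coordinates and so heads for the origin. We add constraints that supply the EB in the strong norm but are too weak in the penalty norm to stop this motion.

For $\delta\in(0,1]$ and $\bar w>0$ with $\bar w^\delta\le1/20$, define $c_\delta:=(1-2^{-\delta})/2\in(0,1/4]$ and

$$
T(\sigma):=\{(t,w);\ \sigma^{1/3}\le w\le\bar w,\ |t|\le w-w^{1+\delta}\}.
$$

These sets are compact and convex, and they grow as $\sigma$ decreases.

**Lemma 6.** *Let $0<\sigma\le\bar w^3/27$, $x=(t,w)\in T(\sigma)$, and $B:=[-2w,2w]\times[0,2w]$. Let $\Xi\colon B\to\mathbb R^2$ be continuous with*

$$
|\Xi|_\infty\le(\sigma+c_\delta w^{3+\delta})/8.\tag{6}
$$

*Then the equation*

$$
\Gamma'(x)^\top\big(\Gamma(x)+\Gamma'(x)(\hat x-x)\big)=(0,\sigma)+\Xi(\hat x)\tag{7}
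$$

*has a solution $\hat x=(\hat t,\hat w)\in B\cap\operatorname{int}T(\sigma)$ with $\hat w<\max\{w,3\sigma^{1/3}\}$.*

*Proof.* First let $\Xi$ be a constant $w^3(\eta_1,\eta_2)$. Put

$$
\theta:=t/w,\qquad\mu:=\sigma/w^3\in(0,1],\qquad\omega:=\hat w/w,\qquad\eta:=(\mu+c_\delta w^\delta)/8.
$$

Then $|\eta_i|\le\eta$, and the unique solution of the linear system (7) is given by

$$
\omega=\tfrac12+\mu+\eta_2-\theta\eta_1,\qquad\hat t/w=\eta_1+\theta(1-\omega).
$$

Hence $|\omega-\frac12-\mu|\le2\eta\le\mu/4+1/320$, and

$$
0.49+\tfrac34\mu\le\omega\le0.51+\tfrac54\mu<2.
$$

The tangent inequality $\mu^{1/3}\le\frac49+\frac34\mu$ shows that $\hat w>\sigma^{1/3}$. If $\mu\le1/3$, then $\hat w<w$. Otherwise, $\hat w<2(3\sigma)^{1/3}<3\sigma^{1/3}\le\bar w$.

The function $\Lambda(\omega):=\omega^{1+\delta}-|1-\omega|$ is $5$-Lipschitz on $[0,2]$, and $\Lambda(1/2)=-c_\delta$. Also, $\omega-|1-\omega|=\min\{2\omega-1,1\}\ge\mu-4\eta$. Using $|\theta|\le1-w^\delta$ and $5w^\delta\le1/4$, we find

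$$
\begin{aligned}
\frac{\hat w-\hat w^{1+\delta}-|\hat t|}{w}&\ge\omega-|1-\omega|-\eta-w^\delta\Lambda(\omega)\\
&\ge\mu-5\eta+c_\delta w^\delta-\tfrac14(\mu+2\eta)\ \ge\ 6\eta-\tfrac{11}2\eta>0.
\end{aligned}
$$

This proves the assertion for constant $\Xi$.

In general, send $\tilde x\in B$ to the solution of (7) with the constant $\Xi(\tilde x)$. This is a continuous self-map of $B$. Brouwer's theorem gives a fixed point, and it has the properties just proved. □

The first counterexample has two unknowns. Let $b\in C(\bar\Omega)$ and $A,c_0>0$ satisfy, for some $\alpha\ge2$,

$$
\min b=0,\qquad|\{b<\ell\}|\le A\ell^\alpha\quad(\ell>0),\qquad Ac_0^4\le10^{-5}.\tag{8}
$$

With $X=W=Y=U=\mathbb R^2$ and $Z_1=Z_2=C(\bar\Omega)$, consider

$$
\begin{aligned}&\underset{t,w}{\text{Minimize}}&&\tfrac12(t-0.1)^2+\tfrac12(w-1)^2\\&\text{subject to}&&\Gamma(t,w)=0,\quad b-c_0w\ge0,\quad b+c_0w\ge0.\end{aligned}\tag{9}
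$$

The feasible set is $\{w=0\}$, and $d=|w|\le v/c_0$ on all of $\mathbb R^2$. On the feasible set $\partial_tL=t-0.1$, so the minimizer $(0.1,0)$ is the only KKT point.

**Proposition 2.** *There are $\delta$ and $\bar w$, depending only on the data of (9) and on $\nu,C,D$, with the following property. Let $\sigma_0\le\bar w^3/27$ and $x_0\in T(\sigma_0)$. If $\alpha=2$, assume also that $\gamma_0\le1$ and $w_0^3\le27\sigma_0$. Then the exact iteration for (9) is well defined and converges to $(0,0)$.*

*Proof.* Take $\delta:=\min\{1,(\alpha-2)/2\}$ if $\alpha>2$, and $\delta:=1$ if $\alpha=2$. We decrease $\bar w$ finitely many times below. We show by induction that

$$
\sigma_k>0,\qquad x_k\in T(\sigma_k),\qquad\text{and, if }\alpha=2,\quad w_k^3\le27\sigma_k.\tag{10}
$$

Write $x=(t,w):=x_k$ and $\sigma:=\sigma_k$. The equation $\sigma Q_k'(\hat x-x)=0$ is (7) with

$$
\begin{aligned}
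\Xi(\hat x)&=\sigma\big\{(0.1,0)-x-H_k(\hat x-x)+\Gamma'(x)^\top\bar y_k\big\}-(0,N(\hat w)),\\
N(\hat w)&:=c_0\int_\Omega[\sigma\bar z_k^{(1)}+c_0\hat w-b]_+\,d\tau-c_0\int_\Omega[\sigma\bar z_k^{(2)}-c_0\hat w-b]_+\,d\tau.
\end{aligned}\tag{11}
$$

For small $\bar w$, the expression in braces has maximum norm at most $0.11$ on $B$, and $\sigma z_{\max}\le w^3z_{\max}\le c_0w$. For $0\le\hat w\le2w$, both integrands then lie in $[0,3c_0w]$ and vanish outside $\{b<3c_0w\}$. Thus

$$
|N(\hat w)|\le3c_0^2w\,A(3c_0w)^\alpha.
$$

If $\alpha>2$, this is at most $c_\delta w^{3+\delta}/8$ for small $\bar w$. If $\alpha=2$, it is at most $729Ac_0^4\sigma<0.01\sigma$ by (10). In both cases (6) holds.

Since $Q_k$ is strongly convex, the solution given by Lemma 6 is $x_k+p_k$. The next iterate lies on the segment from $x_k$ to this point, so

$$
x_{k+1}\in T(\sigma_k)\subset T(\sigma_{k+1}),\qquad w_{k+1}\le\max\{w_k,3\sigma_k^{1/3}\}.\tag{12}
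$$

Moreover, $r(x_k,\lambda_k)\ge w_k^2/2\ge\sigma_k^{2/3}/2$, which gives $\sigma_{k+1}\ge\sigma_k/3>0$.

If (2) fails, then $\sigma_{k+1}=\sigma_k$, and (12) preserves (10). Suppose that (2) holds. At $(t,w)=x_{k+1}$, the second component of $\sigma_kF_k'$ equals

$$
t^2w+\tfrac12w^3+N(w)+\sigma_k\big(w-1-(t,w)\cdot\bar y_k\big).
$$

Here $N(w)\ge0$, because the second integral in (11) vanishes. For small $\bar w$, it follows that

$$
w_{k+1}^3\le(2\gamma_0+4)\sigma_k.\tag{13}
$$

If $\gamma_0\le1$, the right side is at most $18\sigma_{k+1}$. This completes the induction.

Finally, for $\lambda=(y,z)\in C\times D$ and small $\bar w$, every iterate satisfies

$$
\partial_tL(x_k,\lambda)=t_k-0.1-w_ky^{(1)}\le-0.05.
$$

Hence $\Phi,\Psi\ge\kappa/20$ whenever Step 3(a) or 3(b) is performed, so $\mathcal I$ is finite. By Lemma 3, $\mathcal J$ is infinite and $\sigma_k\to0$. Inequality (13) gives $w_{k+1}\to0$ along $\mathcal J$, and (12) extends this to the whole sequence. Since $|t_k|\le w_k$, the proof is complete. □

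In the second counterexample, a Hilbertian subspace takes over the role of the thin sets $\{b<\ell\}$.

Suppose that (H) fails on a Hilbertian subspace $E$. Choose $y^1,y^2\in E$ orthonormal in $U$, and let $E_0$ consist of the elements of $E$ that are $U$-orthogonal to both. Equip $E_0$ with a Hilbert norm $\|\cdot\|$ equivalent to $\|\cdot\|_Y$. The inclusion $\iota\colon E_0\to U$ is injective. It is not bounded below, since otherwise the two norms would be equivalent on $E$.

By the spectral theorem, there are integers $1\le n_1<n_2<\cdots$ and unit vectors $a_j$ in the spectral subspaces of $\iota^*\iota$ for the intervals $(2^{-n_j-1},2^{-n_j}]$. Let $a$ be the normalization of $\sum_ja_j/j$, and put

$$
\Theta_\sigma:=\sigma(\iota^*\iota+\sigma I)^{-1},\qquad\chi(\sigma):=(\Theta_\sigma a,a).
$$

For $0<\sigma\le1$, spectral calculus gives

$$
\|\Theta_\sigma\|\le1,\qquad\|\Theta_\sigma\iota^*\|\le\sigma^{1/2},\qquad\|\Theta_\sigma a\|^2\le\chi(\sigma),\qquad\sigma^{1/6}\lesssim\chi(\sigma).\tag{14}
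$$

For the last bound, take the least $j\ge1$ with $2^{-j}\le\sigma$. Then $(\Theta_\sigma a_j,a_j)\ge1/2$, so $\sigma^{1/6}\lesssim j^{-2}\lesssim\chi(\sigma)$.

Let $X=W:=\mathbb R\times E_0$. Write $x=(t,u)$ and $w:=(a,u)$, and consider

$$
\begin{aligned}&\underset{t,u}{\text{Minimize}}&&\tfrac12(t-0.1)^2+\tfrac12\|u-a\|^2\\&\text{subject to}&&g(t,u):=u+tw\,y^1+\tfrac12w^2y^2=0.\end{aligned}\tag{15}
$$

We have $u=g-\sum_i(g,y^i)_Uy^i$. The feasible set is therefore the line $\{u=0\}$, and $d=\|u\|\lesssim v$ on all of $X$. The origin is not a KKT point, because $\partial_tg(0)=0$ and $\partial_tf(0)=-0.1$.

**Proposition 3.** *Let $\delta=1/4$. There is $\bar w$, depending only on (15) and $C$, with the following property. If $H_k=I$ for all $k$, $\sigma_0\le\bar w^3/27$, and $(t_0,w_0)\in T(\sigma_0)$, then the exact iteration for (15) is well defined and converges in norm to the origin.*

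*Proof.* We start with an identity that will be used twice. Let $0<\sigma\le1$ and $\bar y\in C$, and suppose that $u,\zeta\in E_0$ and $\pi\in\mathbb R$ satisfy

$$
(\iota^*\iota+\sigma I)u=(\sigma-\pi)a+\sigma(\iota^*\bar y+\zeta).\tag{16}
$$

Put $n:=\Theta_\sigma(\iota^*\bar y+\zeta)$. Equation (16) together with $w=(a,u)$ is equivalent to

$$
\pi=\sigma-\sigma\,\frac{w-(a,n)}{\chi(\sigma)},\qquad u=\frac{w-(a,n)}{\chi(\sigma)}\,\Theta_\sigma a+n.\tag{17}
$$

By (14),

$$
|(a,n)|\lesssim\sigma^{1/2}+\chi(\sigma)^{1/2}\|\zeta\|,\qquad\|u\|\lesssim\sigma^{-1/12}(|w|+\sigma^{1/2})+\|\zeta\|.\tag{18}
$$

Now assume $(t_k,w_k)\in T(\sigma_k)$. Write $\sigma:=\sigma_k$, $\bar y:=\bar y_k$, and $\bar\eta:=((\bar y,y^1)_U,(\bar y,y^2)_U)$. With $\Gamma$ and $\Gamma'$ evaluated at $(t_k,w_k)$, set

$$
(\pi_1,\pi):=\Gamma'^\top\big(\Gamma+\Gamma'(\hat t-t_k,\hat w-w_k)-\sigma\bar\eta\big).
$$

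The three summands of $g$ are $U$-orthogonal. Hence $(\hat t,\hat u)=x_k+p_k$, with $\hat w=(a,\hat u)$, is characterized by $\sigma(\hat t-0.1)+\pi_1=0$ and by (16) for $u=\hat u$ and $\zeta=0$. By (17), eliminating $\hat u$ turns these conditions into (7) at $(t_k,w_k)$, with

$$
\Xi(\hat t,\hat w)=\sigma\left(0.1-\hat t,\ -\frac{\hat w-(a,n)}{\chi(\sigma)}\right)+\sigma\Gamma'^\top\bar\eta.
$$

On $B$, the term containing $\chi$ is $O(\sigma^{5/6}w_k)=O(w_k^{7/2})$. The remaining terms are bounded by $(0.1+O(w_k))\sigma$. Thus (6) holds for small $\bar w$, and Lemma 6 gives

$$
0<\hat w\le2w_k,\qquad(t_{k+1},w_{k+1})\in T(\sigma_k),\qquad w_{k+1}\le\max\{w_k,3\sigma_k^{1/3}\}.\tag{19}
$$

Since $w_k^2/2\le\|g(x_k)\|_U\lesssim r(x_k,\lambda_k)$, we also have $\sigma_k\lesssim\sigma_{k+1}$. By induction, the iteration is well defined and (19) always holds.

For $y\in C$ and small $\bar w$, we have $\partial_tL(x_k,y)=t_k-0.1-w_k(y,y^1)_U\le-0.05$. As in Proposition 2, $\mathcal I$ is finite and $\mathcal J$ is infinite. In particular, $\sigma_k\to0$ and $\gamma_k\to0$.

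It remains to prove norm convergence. From here on, constants may depend on $\gamma_0$. Suppose that (2) holds, and let $\zeta$ be the $E_0$-component of $F_k'(x_{k+1})$. Then $\|\zeta\|\le\gamma_k$, and $(t,u)=x_{k+1}$ satisfies (16) with $\sigma=\sigma_k$ and

$$
\pi=t^2w+\tfrac12w^3-\sigma_k(t,w)\cdot\bar\eta.
$$

Since $w>0$, (14), (17), and (18) give $w_{k+1}^3\lesssim\sigma_k^{11/12}$. Consequently, $w_{k+1}\lesssim\sigma_{k+1}^{1/4}$. The parameter $\sigma_k$ changes only when (2) holds, so (19) shows that $w_k\lesssim\sigma_k^{1/4}$ for all large $k$. In particular, $t_k\to0$.

Let $\hat u_k$ be the $E_0$-component of $x_k+p_k$. For large $k$, (18) yields

$$
\|\hat u_k\|\lesssim\sigma_k^{1/6},\qquad\text{and}\qquad\|u_{k+1}\|\lesssim\sigma_k^{1/6}+\gamma_k\quad\text{if }k\in\mathcal J.
$$

Since $\|u_{k+1}\|\le\max\{\|u_k\|,\|\hat u_k\|\}$ for every $k$, we conclude that $u_k\to0$. □

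### 4.3. The two characterizations

The preceding propositions combine into the main results.

**Theorem 1.** *Fix $Y\hookrightarrow U$. The EB is adequate for the class of all problems (1) with $m=0$ and these constraint spaces if and only if (H) holds. More precisely:*

- (i) *If (H) holds and a feasible update limit along $\mathcal N$ satisfies the EB, then it is a KKT point, and $\{y_k\}_{k\in\mathcal N}$ is bounded in $U$.*
- (ii) *If (H) fails, the class contains a problem with a strongly convex quadratic objective, a quadratic constraint, a line as feasible set, and a global EB, that behaves as follows. For every sufficiently small $\sigma_0$, the exact runs with $H_k=I$ from a nonempty open set of points $x_0$ converge in norm to a feasible non-KKT point.*

*Proof.* Lemma 4 and Proposition 1(ii) give (i). Proposition 3 gives (ii), since $T(\sigma_0)$ has nonempty interior and the map $(t,u)\mapsto(t,w)$ is continuous and onto. □

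For $\Omega\subset\mathbb R^M$ and $s>M/2$, let $\mathcal P(\Omega,s)$ be the class of problems (1) in which $Y=U$ and each inequality is of one of two kinds:

- $Z_j=L^2(\Omega_j)$;
- $Z_j=C(\bar\Omega)$, the map $h_j\colon X\to H^s(\Omega)$ is continuous, and $h_j(x)>0$ on $\partial\Omega$ for every feasible $x$.

**Theorem 2.** *The EB is adequate for $\mathcal P(\Omega,s)$ if and only if*

$$
M\le3\quad\text{and}\quad s\ge M.
$$

*In every other case, the class contains a problem of the form (9), with polynomial data if $M\ge4$, that behaves as follows. Fix $\nu,C,D$ and $\gamma_0\le1$. For every sufficiently small $\sigma_0$, there is a nonempty open set of points $x_0$ from which all exact runs converge to a feasible non-KKT point, whatever matrices $H_k$ satisfying (A3) are used.*

*Proof.* Let $M\le3$ and $s\ge M$, and let $x_*$ be a feasible update limit that satisfies the EB. In this class,

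$$
v(x)^2=\|g(x)\|_U^2+\sum_j\|[-h_j(x)]_+\|_{Z_j}^2.
$$

The terms measured in $U$ or $L^2$ sum to at most $e(x)^2$, and $e(x)\to0$ as $x\to x_*$. By Lemma 5, each remaining term is at most $4\eta e(x)$ near $x_*$, for any prescribed $\eta>0$. Since $d^2\le c_*^2v^2$ near $x_*$, Proposition 1(i) applies.

For the converse, fix $\tau_0\in\Omega$ and take $b(\tau):=|\tau-\tau_0|^n$. This function is positive on $\partial\Omega$, and $|\{b<\ell\}|\lesssim\ell^{M/n}$.

- If $M\ge4$, choose $n=2$. Then $b$ is a polynomial, and $\alpha=M/2\ge2$.
- If $M\le3$ and $s<M$, choose a real $n\in(s-M/2,\,M/2)$. Then $b\in H^s(\Omega)$, and $\alpha=M/n>2$.

In both cases (8) holds for small $c_0$, and (9) belongs to $\mathcal P(\Omega,s)$. Proposition 2 completes the proof. □

**Remark 1.** *The positive part of Theorem 2 cannot be obtained from a CQ that turns all AKKT points into KKT points. Take (9) with $b=|\tau-\tau_0|^2$, $M\le3$, and any $c_0>0$. The origin is an AKKT point in the sense of [15, Definition 3]: use $x_k=(0,1/k)$ and $z_k=0$, and solve $\Gamma'(x_k)^\top y_k=f'(x_k)$. It is not a KKT point, so by Theorem 2 it is never an update limit.*

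**Remark 2.** *Exact local minimization of the augmented Lagrangian does not exclude the false limit in (9). In the setting of Proposition 2, fix $\sigma\le\bar w^3/27$ and $\bar\lambda\in C\times D$. Minimize the corresponding merit function over the compact convex set $T(\sigma)\cap\{w\le3\sigma^{1/3}\}$. By the proof of Proposition 2, the exact step with $H=I$ from a minimizer ends in the interior of this set. A nonzero step would be a descent direction, so the step is zero and the minimizer is interior. The merit functions thus have unconstrained local minimizers that tend to the origin as $\sigma\to0$.*

## 5. Applications

**Example 1.** We evaluate (H) for common residual spaces.

- *The EB is adequate for $Y=L^p(\Omega)$ and $U=L^2(\Omega)$, $2\le p<\infty$.* The case $p=2$ is trivial. For $p>2$, the Kadec-Pełczyński theorem states that the $L^p$ and $L^2$ norms are equivalent on every Hilbertian subspace of $L^p$; see [10] and [1, Section 6.4].
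- *If $Y$ is a Hilbert space, the EB is adequate only when the norms of $Y$ and $U$ are equivalent.* In particular, it is inadequate for $Y=H^s(\Omega)$, $s>0$, and $U=L^2(\Omega)$.
- *For $Y=C(\bar\Omega)$ or $L^\infty(\Omega)$, the EB is inadequate for every choice of $U$.* By the Banach-Mazur theorem, $C(\bar\Omega)$ contains an isometric copy of $\ell^2$. By the Dunford-Pettis property, every bounded operator from $C(\bar\Omega)$ to a Hilbert space maps weakly null sequences to norm null sequences [1, Sections 1.4 and 5.4]. An orthonormal basis of that copy therefore tends to zero in $U$, and (H) fails.

**Example 2.** Let $\Omega\subset\mathbb R^2$ and $X=W=(H^2(\Omega)\cap H_0^1(\Omega))\times L^2(\Omega)$. Consider a $C^2$ objective and the constraints

$$
-\Delta y+y^3=u\ \text{ in }L^2(\Omega),\qquad y\ge y_c\ \text{ in }C(\bar\Omega),\qquad u_a\le u\le u_b\ \text{ in }L^2(\Omega),
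$$

where $u_a,u_b\in L^\infty(\Omega)$, and $y_c\in H^2(\Omega)$ is negative on $\partial\Omega$. The box constraint rules out Robinson's CQ, as noted in [15, Example 2]. The problem belongs to $\mathcal P(\Omega,2)$, and it remains there after any Hilbert-valued $C^2$ equalities are added. Theorem 2 therefore covers every feasible update limit that satisfies the EB.

Three choices of $b$ in (9) show that the hypotheses behind this conclusion are needed for the class as a whole.

- *Three dimensions.* On the unit ball of $\mathbb R^3$, the function $b=|\tau|$ lies in $H^2$ and has $\alpha=3$. The inequalities in (9) are then the state constraints $y_\pm\ge0$, in reduced form, for $\Delta y_\pm=2/|\tau|\in L^2$ with boundary values $1\pm c_0w$.
- *Lipschitz obstacles.* On the unit square, $b=\frac12(|\tau_1-\frac12|+|\tau_2-\frac12|)$ satisfies $|\{b<\ell\}|\le8\ell^2$. Up to sign and an additive constant, this is the obstacle of [15, (74)]. We make no claim about that test problem itself.
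- *Contact with the boundary.* On the unit square, the polynomial $b=\tau_1+\tau_2$ satisfies $|\{b<\ell\}|\le\ell^2/2$.

Proposition 2 applies in all three cases.

**Example 3.** The results [2] and [15, Theorem 3] also control the multipliers. That conclusion can fail even in the positive range of Theorem 2. On the unit ball of $\mathbb R^3$, consider

$$
\underset{w\in\mathbb R}{\text{Minimize}}\ \ \tfrac12(w-1)^2\quad\text{subject to}\quad w^2/2=0,\quad|\tau|^2-w\ge0,\quad|\tau|^2+w\ge0,
$$

with both inequalities in $C(\bar\Omega)$. The only feasible point is $0$. It satisfies the EB and is a KKT point with a Dirac multiplier. We claim that $|y_k|\to\infty$ for every exact run.

There is no multiplier in $\mathcal U$, since complementarity would force $z=0$ while $g'(0)=0\ne f'(0)$. If $\mathcal I$ were infinite, then $w_{k+1}\to0$ along $\mathcal I$, and Lemma 2(ii) would produce such a multiplier. So $\mathcal I$ is finite, and $\mathcal J$ is infinite by Lemma 3.

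For $k\in\mathcal J$, put $w:=w_{k+1}$ and $\sigma:=\sigma_k$. With $N$ from (11) for $b=|\tau|^2$ and $c_0=1$, test (2) gives

$$
\tfrac12w^3+N(w)=\sigma\big(1-w+\bar y_kw+o(1)\big).
$$

Since $\operatorname{sign}(w)N(w)\ge-\sigma z_{\max}|\Omega|$, we obtain $|w|^3\lesssim\sigma(1+|w|)$, and hence $w\to0$. The bound $|N(w)|\lesssim(|w|+\sigma)^{5/2}$ then gives $\sigma\lesssim|w|^{5/2}$ for large $k$. Thus $|y_{k+1}|=|\bar y_k-w^2/(2\sigma)|\to\infty$ along $\mathcal J$. The multiplier is unchanged outside $\mathcal I\cup\mathcal J$, which proves the claim.

## 6. Concluding remarks

For feasible update limits of the method of [15], we have identified when Robinson's CQ can be weakened to the error bound in two settings. For equalities, the answer is determined by the Hilbertian subspaces of the constraint space. For $H^s$-regular pointwise inequalities that are inactive on the boundary, together with Hilbert-valued equalities, it is determined by the conditions $M\le3$ and $s\ge M$. Inequalities in other spaces, such as $L^p$ with $2<p<\infty$, are not classified here.

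## Appendix A.

*Proof of Lemma 3.* We follow the usual analysis of backtracking [13, Chapter 3]. The function $Q_k$ is strongly convex with modulus $1/\nu$, and it satisfies $Q_k'(0)=F_k'(x_k)$ and $Q_k'(p_k)=0$. Hence

$$
F_k'(x_k)p_k\le-\nu^{-1}\|p_k\|_W^2.\tag{A.1}
$$

In particular, the line search terminates.

Suppose that $\mathcal I\cup\mathcal J$ is finite. For large $k$, test (2) then fails. So $F_k=F$ and $\gamma_k=\gamma$ are eventually constant, and $\|F'(x_k)\|_W>\gamma$. Since $F\ge f$ and $F(x_k)$ is nonincreasing, $\{x_k\}$ is bounded. By (A.1), so is $\{p_k\}$.

As $G$ is a polynomial and $\Pi$ is nonexpansive, there is a common Lipschitz constant $c$ for the maps $Q_k'$ and for $F'$ on a ball containing all segments $[x_k,x_k+p_k]$. It follows that $\|p_k\|_W\ge\gamma/c$. For $0<t\le\min\{1,2(1-\varepsilon)/(c\nu)\}$, inequality (A.1) gives

$$
F(x_k+tp_k)-F(x_k)\le tF'(x_k)p_k+\tfrac c2t^2\|p_k\|_W^2\le\varepsilon tF'(x_k)p_k\le\varepsilon t\Delta_k.
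$$

The step sizes are therefore bounded away from zero. Since $\Delta_k\le-\min\{\nu^{-1},\rho\}\gamma^2/c^2$, we obtain $F(x_k)\to-\infty$. This contradicts $F\ge0$. □
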